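# Exact estimation of the intrinsic dimensionality of smooth generative models from quasi-polynomially many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of local intrinsic dimensionality (LID) infer the dimension $d$ from distances to nearby points, and a sample typically contains nearby points only when its size is exponential in $d$. We show that this cost can be avoided for a nonparametric class of curved manifolds. The data have the form $f(\mathbf Y)$. The unknown map $f$ is bi-Lipschitz and has curvature $O(m^{-1/2})$, where $m\ge d$ is known. The latent variable $\mathbf Y\in\mathbb R^d$ is an unknown Lipschitz image of an $m$-dimensional Gaussian, and the Hessian of its negative log-density is bounded above. When the constants in these bounds are fixed and known and $m$ is large, $d$ can be recovered exactly from $\exp(O(\ln^{13}m))$ samples, whatever the representational dimension. Without the curvature bound, every estimator needs more than $e^{\sqrt m}$ samples. With it, no single polynomial suffices for all values of the constants. The results concern sample size only: the estimator performs an exhaustive search.

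**Keywords** Intrinsic dimension · Sample complexity · Curse of dimensionality · Manifold learning · Generative models · Concentration of measure

## 1 Introduction

The local intrinsic dimensionality of a distribution at a point is the exponent with which the probability of a small ball grows with its radius (Houle 2013). Amsaleg et al. (2018) developed estimators of this exponent from extreme value theory, among them the Hill estimator (Hill 1975; see also Levina and Bickel 2004). They observed that the bias grows with the dimension. They also identified a conflict: a neighborhood must be small for the tail model to hold, yet well populated for the estimate to be accurate. A larger dataset resolves the conflict, but how large must it be?

For methods that count close pairs, the answer is exponential in the dimension $d$ (Eckmann and Ruelle 1992). The finite-sample guarantees known for general manifolds are of the same kind, since they require sample points at distances below the scale of curvature (Kim et al. 2019; Block et al. 2022; Grillet and Souto 2022). Block et al. suggest that exponential dependence is necessary at that level of generality, and an exponential lower bound is known for fitting a manifold (Narayanan and Mitter 2010). Multiscale singular value methods need only about $d\ln d$ points, but these must lie in a region where the manifold is nearly flat (Little et al. 2017). The estimator of Erba et al. (2019) is designed for undersampled data, but is derived for linear embeddings. Recent distribution-free limit theorems let the sample grow with $d$ fixed (Ong et al. 2026). We know of no subexponential guarantee for the exact dimension over a nonparametric class of manifolds that are far from flat.

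This paper gives such a guarantee for data produced from a regular latent variable by a smooth nonlinear map. When the known bound $m$ is comparable to $d$, the sample that we use is so small that no two of its points are close.

Learning the distribution to a small relative error would not be enough. The standard Gaussians on $\mathbb R^d$ and $\mathbb R^{d+1}$ are at Wasserstein distance 1, while their spread is of order $\sqrt d$. We therefore look at fluctuations. If a candidate manifold has the right position and tangent spaces, then certain scalar functions of the residual are almost constant on the data. If it passes near the data but lacks even one dimension, then one of these functions must fluctuate.

The contributions are the following:

- An estimator that returns the exact dimension of every model in the class of Sect. 2 from $\exp(O(\ln^{13}m))$ samples, with probability at least $1-1/m$. The regularity constant $L$ is fixed and known, and $m$ is large. The bound does not depend on the representational dimension, and Gaussian noise of inverse polylogarithmic relative size is allowed (Theorem 1).
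- A family of test functions that detects a single missing dimension without any assumption of a spectral gap (Lemma 6).
- Lower bounds for all estimators. For large $L$ the class requires $m^{cL^2}$ samples. If the curvature bound is removed, it requires more than $e^{\sqrt m}$ samples (Theorem 2).

Several ingredients are borrowed. Estimation by testing over a net goes back to Le Cam (1973) and Birgé (1983). Hermite truncation has been used to bound the entropy of Lipschitz functions in high dimension by Bizeul and Klartag (2025). Lemma 3 is a variance bound of Cramér–Rao type, as in Cacoullos (1982). The lower bound hides latent geometry in nearly independent Gaussians, in the spirit of Bubeck et al. (2016).

Section 2 defines the model, and Sect. 3 collects the variance inequalities. Section 4 constructs and analyzes the estimator. Section 5 proves the lower bounds, and Sect. 6 lists what remains open.

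## 2 Continuous intrinsic dimension of generative models

Fix $L\ge1$ and an integer $m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Definition 1** A *chart* of dimension $d\le m$ is a $C^1$ map $f:\mathbb R^d\to\mathbb R^D$ such that, for all $y,y'$,

$$L^{-1}|y-y'|\le|f(y)-f(y')|\le L|y-y'|,\tag{1}$$

$$\|\nabla f(y)-\nabla f(y')\|\le L|y-y'|/\sqrt m.\tag{2}$$

**Definition 2** A *latent variable* of dimension $d$ is a centered random vector $\mathbf Y=T(\mathbf Z)$, where $\mathbf Z\sim\mathcal N(0,I_m)$ and $T:\mathbb R^m\to\mathbb R^d$ is $L$-Lipschitz. We require that $\mathbf Y$ have a density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\preceq LI$. A *model* of dimension $d$ is a random vector $\mathbf X=f(\mathbf Y)$, together with its chart $f$ and latent variable $\mathbf Y$.

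By the contraction theorem of Caffarelli (2000), every centered density with $L^{-2}I\preceq\nabla^2U\preceq LI$ is admissible. The main case is that of $m$ comparable to $d$. The data then have spread of order $\sqrt m$, and (2) asks that the radius of curvature be at least a fixed fraction of this spread. The fraction may be arbitrarily small, so a chart need not be close to linear.

The following lemma identifies the quantity to be estimated and shows why neighborhoods are of no help.

**Lemma 1** *Let $\mathbf X$ be a model of dimension $d$, let $x=f(y)$, and let $F_x(r)=\Pr[|\mathbf X-x|\le r]$. Then $F_x$ is regularly varying at zero with index $d$, so the LID at $x$ is $d$. Moreover,*

$$F_x(r)\le(eL^3r^2/d)^{d/2}\qquad\text{for all }r>0.$$

*Proof* By (1), the event $|\mathbf X-x|\le r$ implies $|\mathbf Y-y|\le Lr$. Differentiability of $f$ and continuity of the density give $F_x(r)\sim c_xr^d$ with $c_x>0$.

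Integrating the bound $U(u+v)\le U(u)+\langle\nabla U(u),v\rangle+L|v|^2/2$ over $v$ shows that $e^{-U(u)}\le(L/2\pi)^{d/2}$ for all $u$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and the stated bound follows. □

Thus a ball of radius $\sqrt{d/(4eL^3)}$ about a query point is empty with high probability unless the sample size is of order $2^d$.

## 3 Variance inequalities

In Sects. 3 and 4, the positive constants $C,c$ depend only on $L$, and $C_p$ depends on $L$ and $p$. The phrase "$m$ is large" means $m\ge m_0(L)$. We call a function *tame* if it is locally Lipschitz and both it and its gradient grow at most polynomially. Functions on $\mathbb R^d$ are evaluated at $\mathbf Y$ inside expectations.

The upper bounds are the Gaussian Poincaré and concentration inequalities, applied to $G\circ T$ (Pisier 1986; Ledoux 2001).

**Lemma 2** *Let $\mathbf Y$ be a latent variable and let $G$ be tame. For $p\ge2$,*

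$$\|G-\mathrm EG\|_p\le C_p\big\||\nabla G|\big\|_p.$$

*If $G$ is $a$-Lipschitz, then $\Pr[|G-\operatorname{med}G|>u]\le2\exp(-cu^2/a^2)$.*

The same inequalities hold for any $C$-Lipschitz image of a standard Gaussian, with $|\nabla G|$ read as the local Lipschitz constant. The bound on $\nabla^2U$ gives an inequality in the other direction.

**Lemma 3** *Let $\mathbf Y$ be a latent variable. For tame $G:\mathbb R^d\to\mathbb R$ and $V:\mathbb R^d\to\mathbb R^d$,*

$$\big(\mathrm E\langle\nabla G,V\rangle\big)^2\le\operatorname{Var}[G]\cdot\mathrm E\big[L|V|^2+\|\nabla V\|_{\rm HS}^2\big].\tag{3}$$

*For tame $W:\mathbb R^d\to\mathbb R^D$ and $M:\mathbb R^d\to\mathbb R^{d\times D}$,*

$$\big(\mathrm E\operatorname{tr}(\nabla W\,M)\big)^2\le\mathrm E|W|^2\cdot\mathrm E\Big[L\|M\|_{\rm HS}^2+\sum_{l=1}^d\|\partial_lM\|_{\rm HS}^2\Big].\tag{4}$$

*Proof* By truncation and mollification, we may assume that $V$ is smooth with compact support. Put $\delta V=\langle\nabla U,V\rangle-\operatorname{div}V$. Integration by parts gives

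$$\mathrm E\langle\nabla G,V\rangle=\mathrm E[(G-\mathrm EG)\,\delta V],$$

$$\mathrm E(\delta V)^2=\mathrm E\langle\nabla\delta V,V\rangle=\mathrm E\langle V,\nabla^2U\,V\rangle+\mathrm E\operatorname{tr}\big((\nabla V)^2\big).$$

Now (3) follows from the Cauchy–Schwarz inequality. For (4), apply (3) to each component of $W$ and the corresponding column of $M$, sum, and apply Cauchy–Schwarz again. □

## 4 Estimation

Throughout this section, $m$ is large and

$$J=\lceil2\ln m\rceil.$$

We define the test functions in Sect. 4.1. We then show that they accept an accurate chart (Sect. 4.2) and reject every chart of too low a dimension (Sect. 4.3). Section 4.4 reduces the search to a finite family, and Sect. 4.5 assembles the estimator.

### 4.1 Residuals and test functions

Let $f$ be a chart of dimension $k$. By Kirszbraun's theorem, $f^{-1}$ extends to an $L$-Lipschitz map $g_f:\mathbb R^D\to\mathbb R^k$. Define the *residual*

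$$e_f(x)=x-f(g_f(x)),$$

and let $P_f(x)$ be the orthogonal projector onto the range of $\nabla f(g_f(x))$.

The residual is $C$-Lipschitz and vanishes on the image of $f$. If two injective matrices $A,A'$ have smallest singular values at least $1/L$, then the projectors onto their ranges satisfy

$$\|P-P'\|=\max\{\|(I-P')P\|,\|(I-P)P'\|\}\le L\|A-A'\|.\tag{5}$$

Hence $P_f$ is $C/\sqrt m$-Lipschitz in operator norm.

Fix a smooth nondecreasing function $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

$$\lambda_j=1-\frac j{2J+2},\qquad\varphi_j(\lambda)=\varphi\Big(\frac{\lambda-\lambda_{j+1}}{\lambda_j-\lambda_{j+1}}\Big).$$

**Definition 3** Let $f,f'$ be charts with $\dim f<\dim f'$. For $0\le j\le J$, define the following functions on $\mathbb R^D$:

$$B=(I-P_f)P_{f'}(I-P_f),\qquad Q_j=\varphi_j(B),\qquad H_j=|Q_je_f|.$$

The $H_j$ are the *test functions* of the pair $(f,f')$.

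In words, $H_j$ measures the part of the residual of $f$ that points in directions normal to $f$ but largely tangent to $f'$.

**Lemma 4** *The following hold, with $j<J$ wherever $Q_{j+1}$ appears.*

1. *$Q_jP_f=0$, $\;Q_jQ_{j+1}=Q_j$, $\;0\preceq Q_j\preceq I$, and $BQ_j\succeq Q_j/2$.*
2. *$1\le\|Q_j\|_{\rm HS}^2\le m$. Moreover, $\operatorname{rank}Q_j(x')\le\|Q_{j+1}(x)\|_{\rm HS}^2$ for all $x'$ in a neighborhood of $x$.*
3. *$Q_j$ is $CJ/\sqrt m$-Lipschitz in operator norm.*
4. *Let $f_*$ be any chart and let $A=\nabla f_*$. Regard $e=e_f$, $Q_j$ and $W_j=Q_je$ as functions of $y$ through $x=f_*(y)$. Then, almost everywhere,*

$$\nabla W_j=Q_jA+R_j,\qquad R_jv=(\partial_vQ_j)e,\qquad\|R_j\|\le CJ|e|/\sqrt m.\tag{6}$$

*Proof* The matrix $B$ vanishes on the range of $P_f$. The function $\varphi_j$ vanishes below $\lambda_{j+1}\ge1/2$, and $\varphi_{j+1}=1$ on $[\lambda_{j+1},\infty)$. This gives item 1.

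Since $\dim f<\dim f'$, the range of $P_{f'}$ meets the kernel of $P_f$ nontrivially. Hence $B$ has eigenvalue 1, and its rank is at most $m$. By continuity of eigenvalues, for $x'$ near $x$ the rank of $Q_j(x')$ is at most the number of eigenvalues of $B(x)$ in $[\lambda_{j+1},1]$. This gives item 2.

Write $\varphi_j'(\lambda)=\int e^{it\lambda}w(t)\,dt$. By scaling, $\int|w|\le CJ$. We have

$$\varphi_j(B)=\int\frac{e^{itB}-I}{it}\,w(t)\,dt\qquad\text{and}\qquad\|e^{itB}-e^{itB'}\|\le|t|\,\|B-B'\|.$$

As $B$ is $C/\sqrt m$-Lipschitz, item 3 follows.

Finally, $g_f\circ f_*$ is differentiable almost everywhere. At such points $\nabla e-A$ has its range inside that of $P_f$. So $Q_j\nabla e=Q_jA$, and the product rule gives (6). □

We measure fluctuations by a bounded statistic. If $\mathbf X'$ is an independent copy of $\mathbf X$, put

$$v(H,\mathbf X)=\big\|\min\{|H(\mathbf X)-H(\mathbf X')|,1\}\big\|_2.$$

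### 4.2 Accurate charts

**Definition 4** Let $\mathbf X=f_*(\mathbf Y)$ be a model, and let $f$ be a chart of the same dimension. The *error* of $f$ is

$$\frac1m\mathrm E|f(\mathbf Y)-f_*(\mathbf Y)|^2+\mathrm E\|\nabla f(\mathbf Y)-\nabla f_*(\mathbf Y)\|^2.$$

We say that $f$ *fits* the model if its error is at most $J^{-10}$.

Let $P_*(y)$ denote the projector onto the range of $A(y)=\nabla f_*(y)$.

**Lemma 5** *If $f$ fits $\mathbf X$, then*

$$\mathrm E|e_f(\mathbf X)|^2\le CJ^{-10}m,\qquad\mathrm E\|P_f(\mathbf X)-P_*(\mathbf Y)\|^2\le CJ^{-10}.\tag{7}$$

*Moreover, for every chart $f'$ of higher dimension, all test functions of $(f,f')$ satisfy $v(H_j,\mathbf X)\le CJ^{-4}$.*

*Proof* At the point $f(\mathbf Y)$ the residual vanishes, and $P_f$ projects onto the range of $\nabla f(\mathbf Y)$. So (7) follows from (5) and the Lipschitz bounds on $e_f$ and $P_f$.

Since $Q_jA=Q_j(P_*-P_f)A$, Eq. (6) gives

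$$|\nabla H_j|\le L\|P_*-P_f\|+CJ|e|/\sqrt m$$

for the gradient with respect to $y$. By Lemma 2 and (7), $\operatorname{Var}[H_j]\le CJ^{-8}$. Finally, $v(H_j,\mathbf X)^2\le2\operatorname{Var}[H_j]$. □

### 4.3 Charts of too low a dimension

The next lemma is the heart of the argument. A single missing direction contributes only a constant amount to a residual whose length may be nearly $\sqrt m$. In addition, the spectrum of $B$ need not have a gap that isolates this direction. We use the $J$ cutoff levels to find a window across which neither the number of directions nor the residual mass grows much.

**Lemma 6** *Let $\mathbf X=f_*(\mathbf Y)$ be a model of dimension $d$, and let $f'$ fit $\mathbf X$. Let $f$ be a chart of dimension less than $d$ such that*

$$\Pr\big[|e_f(\mathbf X)|\le2J^{-3}\sqrt m\big]\ge1/2.$$

*Then some test function $H$ of the pair $(f,f')$ satisfies $v(H,\mathbf X)\ge cJ^{-7/2}$.*

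*Proof* We regard all quantities as functions of $y$. Put $\varepsilon=\|P_{f'}-P_*\|$. Both $\varepsilon$ and $|e|/\sqrt m$ are $C/\sqrt m$-Lipschitz. Both have median at most $2J^{-3}$, the first by (7) and the second by assumption. By Lemma 2, $\||e|\|_p\le C_pJ^{-3}\sqrt m$, and the event

$$\mathcal G=\{\varepsilon\le3J^{-3},\ |e|\le3J^{-3}\sqrt m\}$$

fails with probability at most $4\exp(-cmJ^{-6})$. On $\mathcal G$, we have $\|R_j\|\le CJ^{-2}$ for all $j$.

In Steps 2 and 3, every integrand is bounded by a fixed polynomial in $m$ and $|e|$. By Cauchy–Schwarz, the complement of $\mathcal G$ therefore changes each expectation by at most $1/m$.

We also use the pseudo-inverse $A^+=(A^\top A)^{-1}A^\top$. It has norm at most $L$, is $C/\sqrt m$-Lipschitz, and satisfies $AA^+=P_*$.

*Step 1: choice of a level.* Put

$$r_j=\mathrm E\|Q_j\|_{\rm HS}^2,\qquad S_j=\mathrm E|W_j|^2,\qquad a_j=r_j+S_j.$$

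By Lemma 4, $1\le a_0\le\dots\le a_J\le2m$. Since $2^J>2m$, there is an index $j<J$ with $a_{j+1}\le2a_j$. Fix this $j$, and write $a=a_j$.

*Step 2: the residual has mass at this level.* We claim that

$$S_j\ge ca/J^2.\tag{8}$$

This is clear if $S_j\ge a/2$. Otherwise $r_j\ge a/2$, and hence $r_{j+1}\le4r_j$. We apply (4) with $W=W_j$ and $M=A^+Q_j$. By (6),

$$\operatorname{tr}(\nabla W_j\,M)=\operatorname{tr}(Q_jP_*Q_j)+\operatorname{tr}(R_jM).$$

By Lemma 4, $Q_jP_{f'}Q_j=Q_jBQ_j\succeq Q_j^2/2$, and $M$ has rank at most $\|Q_{j+1}\|_{\rm HS}^2$. On $\mathcal G$, therefore,

$$\operatorname{tr}(\nabla W_j\,M)\ge\tfrac12\|Q_j\|_{\rm HS}^2-CJ^{-2}\|Q_{j+1}\|_{\rm HS}^2.$$

It follows that $\mathrm E\operatorname{tr}(\nabla W_j\,M)\ge r_j/4$.

Each derivative $\partial_lM$ has operator norm at most $CJ/\sqrt m$. It is a limit of difference quotients, so by item 2 of Lemma 4 its rank is at most $2\|Q_{j+1}\|_{\rm HS}^2$. Since $d\le m$,

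$$\sum_l\|\partial_lM\|_{\rm HS}^2\le CJ^2\|Q_{j+1}\|_{\rm HS}^2.$$

Now (4) gives $r_j^2\le CS_jJ^2r_j$, which proves (8).

*Step 3: the squared test function fluctuates.* Put $H=H_{j+1}=|W_{j+1}|$. We apply (3) with $G=H^2/2$ and $V=A^+W_j$. By (6),

$$\langle\nabla G,V\rangle=\langle W_{j+1},Q_{j+1}P_*W_j\rangle+\langle W_{j+1},R_{j+1}V\rangle.$$

If $P_*$ is replaced by $P_{f'}$, the first term becomes

$$\langle e,Q_{j+1}^2BQ_je\rangle=\langle e,BQ_je\rangle\ge\tfrac12|W_j|^2.$$

On $\mathcal G$, we thus have $\langle\nabla G,V\rangle\ge\frac12|W_j|^2-CJ^{-2}|W_j||W_{j+1}|$. Using $S_{j+1}\le2a$, $a\ge1$ and (8),

$$\mathrm E\langle\nabla G,V\rangle\ge\tfrac12S_j-CJ^{-2}\sqrt{aS_j}-\tfrac1m\ge\tfrac14S_j.\tag{9}$$

To bound $\nabla V$, differentiate the identity $Q_j=Q_jQ_{j+1}$. This gives

$$R_jv=(\partial_vQ_j)W_{j+1}+Q_jR_{j+1}v,$$

and consequently

$$\partial_vV=(\partial_vA^+)W_j+A^+(\partial_vQ_j)W_{j+1}+A^+Q_j(A+R_{j+1})v.$$

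For unit $v$, the first two terms have length at most $CJ|W_{j+1}|/\sqrt m$. On $\mathcal G$, the matrix in the third term has Hilbert–Schmidt norm at most $C\|Q_j\|_{\rm HS}$. Summing over an orthonormal basis of $\mathbb R^d$, we obtain

$$\mathrm E\big[L|V|^2+\|\nabla V\|_{\rm HS}^2\big]\le CJ^2a.$$

Together with (3), (8) and (9), this yields

$$\operatorname{Var}[H^2]\ge\frac{cS_j^2}{J^2a}\ge\frac{ca}{J^6}.\tag{10}$$

*Step 4: passage to the bounded statistic.* Let $H'$ be an independent copy of $H$, and put $\Delta=|H-H'|$ and $\Delta_0=\min\{\Delta,1\}$. By (6), $|\nabla H|\le L+CJ|e|/\sqrt m$, and the right side has $L^{28}$ norm at most $C$. Since $\mathrm EH\le\sqrt{2a}$ and $a\ge1$, Lemma 2 gives

$$\|\Delta\|_{28}\le C,\qquad\|H+H'\|_{28}\le C\sqrt a.$$

Note that $\Delta\le\Delta_0(1+\Delta)$. Hölder's inequality with exponents $7/6$ and $7$ gives

$$2\operatorname{Var}[H^2]=\mathrm E\big[\Delta^2(H+H')^2\big]\le Ca\,\big(\mathrm E\Delta_0^{7/3}\big)^{6/7}\le Ca\,\big(\mathrm E\Delta_0^2\big)^{6/7}.$$

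Comparison with (10) shows that $\mathrm E\Delta_0^2\ge cJ^{-7}$. □

### 4.4 Candidate charts

Put

$$\beta=\exp(-4J^{13}),\qquad n_0=\lceil\exp(9J^{13})\rceil.$$

**Definition 5** A model $\mathbf X$ is *aligned* with a linear subspace $\mathcal X\subseteq\mathbb R^D$ if $\mathrm E|\mathbf X|^2\le m^2$ and $\mathrm E\langle u,\mathbf X\rangle^2\le\beta$ for every unit vector $u\perp\mathcal X$.

**Lemma 7** *For every subspace $\mathcal X$ of dimension at most $n_0$, there is a finite family $\mathcal C$ of charts with*

$$\ln|\mathcal C|\le n_0\exp(2J^{13})$$

*such that every model aligned with $\mathcal X$ has a chart of the same dimension in $\mathcal C$ with error at most $CJ^{-11}$.*

*Proof* Fix $d\le m$. To an aligned model of dimension $d$, associate the function

$$\Phi(z)=\Big(\frac{T(z)}{\sqrt m},\ \frac{f(T(z))}{\sqrt m},\ \nabla f(T(z))\Big),\qquad z\in\mathbb R^m.$$

We use two norms on its values. One is $\|(y,x,A)\|_*=|y|+|x|+\|A\|$. The other is the Euclidean norm, in which $A$ is measured by $\|A\|_{\rm HS}$. The first is at most $\sqrt3$ times the second. The function $\Phi$ is $C/\sqrt m$-Lipschitz for $\|\cdot\|_*$, and its Euclidean $L^2$ norm under the Gaussian measure is at most $C\sqrt m$. We approximate it in three steps.

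First, put $t=J^{-11}$ and apply the Ornstein–Uhlenbeck operator

$$\mathcal O_t\Phi(z)=\mathrm E\,\Phi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\mathbf Z'\big),$$

where $\mathbf Z'$ is an independent standard Gaussian. For $z=\mathbf Z$, the argument moves by at most $2tm$ in mean square. Jensen's inequality gives $\mathrm E\|\Phi-\mathcal O_t\Phi\|_*^2\le Ct$.

Second, discard the Hermite components of $\mathcal O_t\Phi$ of degree greater than $q=J^{12}$. The operator $\mathcal O_t$ multiplies the component of degree $i$ by $e^{-ti}$. The Euclidean $L^2$ error is therefore at most $Ce^{-tq}\sqrt m\le Cm^{-3/2}$. At most $(m+1)^q\le\exp(J^{13})$ orthonormal Hermite polynomials remain.

Third, project the second entry, and each column of the third entry, onto $\mathcal X$. To bound the error, let $u\perp\mathcal X$ be a unit vector, and apply (3) with $G=\langle u,f\rangle$ and $V=\nabla G$. We have $|V|\le L$, and $\|\nabla V\|_{\rm HS}\le L$ by (2). Hence

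$$\mathrm E|\nabla f(\mathbf Y)^\top u|^2\le C\sqrt\beta.$$

By Cauchy–Schwarz, every Hermite coefficient of every column of $\nabla f(T(z))$ has a component orthogonal to $\mathcal X$ of squared length at most $C\sqrt\beta$. The same holds for $f(T(z))$, by alignment. The total squared error of the projection is at most $C(m+1)\exp(J^{13})\sqrt\beta\le J^{-11}$.

The result is a polynomial $\tilde\Phi$ with $\mathrm E\|\Phi-\tilde\Phi\|_*^2\le CJ^{-11}$. It lies in a ball of radius $C\sqrt m$ in a Euclidean space of dimension at most $3mn_0\exp(J^{13})$, and this space does not depend on the model.

Cover the ball by balls of radius $1/m$. For each small ball that contains some $\tilde\Phi$, select one corresponding model and put its chart in $\mathcal C$. Do this for every $d\le m$. The volumetric covering bound gives

$$\ln|\mathcal C|\le CJmn_0\exp(J^{13})\le n_0\exp(2J^{13}).$$

Finally, let $(f_*,T_*)$ be an aligned model, and let $(f,T)$ be the selected model in the same small ball. Their functions $\Phi$ differ by at most $CJ^{-11}$ in mean square for $\|\cdot\|_*$. With $\mathbf Y=T_*(\mathbf Z)$ and $\mathbf Y'=T(\mathbf Z)$,

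$$|f(\mathbf Y)-f_*(\mathbf Y)|\le|f(\mathbf Y')-f_*(\mathbf Y)|+L|\mathbf Y-\mathbf Y'|,$$

$$\|\nabla f(\mathbf Y)-\nabla f_*(\mathbf Y)\|\le\|\nabla f(\mathbf Y')-\nabla f_*(\mathbf Y)\|+L|\mathbf Y-\mathbf Y'|/\sqrt m.$$

So $f$ has error at most $CJ^{-11}$. □

### 4.5 The estimator

**Definition 6** Given $m$ and $L$, put $n_1=\lceil\exp(12J^{13})\rceil$. The estimate $\widehat{\rm ID}$ is computed from $1+n_0+2n_1$ independent observations, as follows.

1. Translate the data so that the first observation is the origin. Let $\mathcal X$ be the span of the next $n_0$ observations, and let $\mathcal C$ be the family of Lemma 7.
2. Arrange the remaining observations in pairs $(x_i,x_i')$, for $1\le i\le n_1$. *Accept* a chart $f\in\mathcal C$ if both of the following hold:
   - (a) at least three quarters of the $x_i$ satisfy $|e_f(x_i)|\le J^{-3}\sqrt m$;
   - (b) for every $f'\in\mathcal C$ of higher dimension and every test function $H$ of $(f,f')$,
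   $$\frac1{n_1}\sum_{i=1}^{n_1}\min\{|H(x_i)-H(x_i')|^2,1\}\le J^{-15/2}.$$
3. Return the smallest dimension of an accepted chart, or 0 if none is accepted.

To make the procedure measurable, fix one family $\mathcal C$, with its extensions $g_f$, for each coordinate subspace. Transfer it to $\mathcal X$ by an orthogonal map obtained from Gram–Schmidt orthogonalization.

**Theorem 1** *For every $L\ge1$ there is an $m_0$ such that the following holds for all $m\ge m_0$ and all $D$. Let $f_*(\mathbf Y)$ be a model of dimension $d\le m$ in $\mathbb R^D$. Let the observations be independent copies of*

$$\mathbf X=f_*(\mathbf Y)+\zeta,$$

*where $\zeta\sim\mathcal N(0,\Lambda)$ is independent of $\mathbf Y$, and the unknown, possibly zero, covariance satisfies*

$$\|\Lambda\|\le J^{-11},\qquad\operatorname{tr}\Lambda\le J^{-11}m.$$

*Then $\widehat{\rm ID}=d$ with probability at least $1-1/m$. The number of observations used is at most $\exp(13J^{13})$, where $J=\lceil2\ln m\rceil$.*

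*Proof* *The candidate family.* The vector $\mathbf X$ is a $C$-Lipschitz image of a standard Gaussian, and $\mathrm E|\mathbf X-\mathrm E\mathbf X|^2\le Cm$. With probability at least $1-2e^{-cm}$, the first observation is within $C\sqrt m$ of the mean. Condition on this. After translation, $\mathrm E|\mathbf X|^4\le Cm^2$.

Let $\Sigma=\mathrm E\,\mathbf X\mathbf X^\top$, and let $\hat\Sigma$ be its empirical version on the next $n_0$ observations. Then $\mathrm E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le Cm^2/n_0$. So $\|\hat\Sigma-\Sigma\|\le\beta$, except with probability $Cm^2\exp(-J^{13})$.

The matrix $\hat\Sigma$ vanishes on $\mathcal X^\perp$, and removing independent centered noise can only decrease second moments. Hence $f_*(\mathbf Y)$ is aligned with $\mathcal X$. By Lemma 7, $\mathcal C$ contains a chart $f_\circ$ of dimension $d$ with error at most $CJ^{-11}$.

*The empirical averages.* Step 2 of the estimator uses at most $(J+2)|\mathcal C|^2$ averages of independent variables with values in $[0,1]$. By Hoeffding's inequality, all are within $J^{-8}$ of their expectations, except with probability

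$$2(J+2)|\mathcal C|^2\exp(-2n_1J^{-16})\le e^{-J^{13}}.$$

The failure probabilities so far sum to less than $1/m$. The rest of the argument is deterministic.

*Removal of the noise.* Consider a pair $(f,f')$ with

$$\mathrm E|e_f(\mathbf X)|^2\le CJ^{-6}m.\tag{11}$$

The local Lipschitz constant of $H_j$ at $x$ is at most $C+CJ|e_f(x)|/\sqrt m$. Let $\zeta'$ be an independent copy of $\zeta$. The Gaussian Poincaré inequality, conditionally on $\mathbf Y$, gives

$$\sum_{j=0}^J\mathrm E\big|H_j(f_*(\mathbf Y)+\zeta)-H_j(f_*(\mathbf Y)+\zeta')\big|^2\le CJ\|\Lambda\|\le CJ^{-10}.$$

By Markov's inequality, there is a value $z$ of $\zeta'$ with $|z|^2\le4J^{-11}m$ for which the conditional sum is at most $4CJ^{-10}$. The noise-free model $\mathbf X^z=f_*(\mathbf Y)+z$ is fitted by $f_\circ$, and by the triangle inequality

$$|v(H_j,\mathbf X)-v(H_j,\mathbf X^z)|\le CJ^{-5}\qquad\text{for all }j.\tag{12}$$

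*The chart $f_\circ$ is accepted.* We have $\mathrm E|e_{f_\circ}(\mathbf X)|^2\le CJ^{-11}m$. So (a) holds by Markov's inequality, and (11) holds as well. By Lemma 5 and (12), every average in (b) is at most $CJ^{-8}$, which is less than $J^{-15/2}$.

*No chart of lower dimension is accepted.* Suppose that $\dim f<d$ and that $f$ satisfies (a). Then $|e_f(\mathbf X)|\le J^{-3}\sqrt m$ with probability at least $2/3$, and Gaussian concentration gives (11). Choose $z$ for the pair $(f,f_\circ)$. Since

$$|e_f(\mathbf X^z)|\le|e_f(\mathbf X)|+C(|\zeta|+|z|),$$

the model $\mathbf X^z$ satisfies the hypothesis of Lemma 6. By that lemma and (12), some average in (b) is at least $cJ^{-7}-J^{-8}$, which exceeds $J^{-15/2}$. Thus $f$ is rejected, and $\widehat{\rm ID}=d$. □

When $d$ is comparable to $m$ and there is no noise, Lemma 1 shows that, with high probability, all pairwise distances in this sample are at least $c\sqrt m$. The LID is then determined exactly although the lower tail of the distance distribution is never observed.

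## 5 Lower bounds

We now show that the curvature condition (2) is what makes Theorem 1 possible. The construction adds one latent coordinate whose direction in $\mathbb R^D$ varies with the other coordinates like a random polynomial of degree $k$. In this section, all constants are absolute.

**Theorem 2** *There is a constant $L_0$ with the following property. Let $m$ be large, let $k$ be an integer with $20\le k\le\sqrt{m/\ln m}$, and let $D=m^5+m$. Consider the noise-free models in $\mathbb R^D$ of dimension $m-1$ or $m$ that have a standard Gaussian latent variable and a $C^\infty$ chart satisfying (1) with constant $L_0$ and (2) with constant $L_0\sqrt k$. Every estimator that uses $n\le m^{k/10}$ observations returns the wrong dimension with probability at least $1/3$ on one of these models.*

*Proof* *Construction.* Put $\rho=\sqrt{m/k}$. Fix a smooth function $\chi$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. For $y\in\mathbb R^{m-1}$, let $p(y)\in\mathbb R^m$ be the unit vector in the direction of $(y,\sqrt m\,\chi(|y|^2/m))$. The latter vector has length at least $\sqrt m/2$. Hence the first and second derivatives of $p$ in unit directions are bounded by $C/\sqrt m$ and $C/m$, respectively.

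Define the unit tensor

$$\Psi(y,s)=p(y)^{\otimes k}\otimes\big(\cos(s/\rho),\sin(s/\rho)\big).$$

For unit vectors $u,v\in\mathbb R^m$, we claim that

$$|\partial_u\Psi|\le C/\rho,\qquad|\partial_u\partial_v\Psi|\le C/\rho^2.\tag{13}$$

The derivative of a unit factor is orthogonal to that factor. So the $k+1$ terms of $\partial_u\Psi$ are orthogonal, and their squared lengths sum to at most $Ck/m+1/\rho^2\le C/\rho^2$. In $\partial_u\partial_v\Psi$, the terms with one factor differentiated twice have total length at most $Ck/m+1/\rho^2$. The remaining terms are orthogonal whenever their unordered pairs of differentiated factors differ, so their sum has squared length at most $C/\rho^4$. This proves (13).

Let $\mathcal S$ be the set of all tensors $\Psi$, $\rho\,\partial_u\Psi$ and $\rho^2\partial_u\partial_v\Psi$. Each is a sum of at most $(k+1)^2$ rank-one tensors of length at most $C$. For unit vectors we have $|\otimes u_i-\otimes v_i|^2\le\sum|u_i-v_i|^2$. By the Sudakov–Fernique inequality, the unit rank-one tensors therefore have Gaussian width at most $(k+1)\sqrt m$. So for a standard Gaussian tensor $\xi$,

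$$\mathrm E\sup_{x\in\mathcal S}|\langle\xi,x\rangle|\le Ck^3\sqrt m\le Cm^2.$$

Put $K=m^5$. Let $\Gamma$ be a matrix acting on the tensor space, with $K$ rows and independent $\mathcal N(0,1/K)$ entries. The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) states that

$$\mathrm E\sup_{x\in\mathcal S}\big||\Gamma x|-|x|\big|\le CK^{-1/2}\,\mathrm E\sup_{x\in\mathcal S}|\langle\xi,x\rangle|.$$

Hence the supremum on the left is at most $1/2$ with probability $1-O(m^{-1/2})$. Call such a $\Gamma$ *good*.

Choose a smooth function $\psi$ that vanishes on $[-\rho,\rho]$, with $0\le\psi'\le1$, $\psi'=1$ outside $[-2\rho,2\rho]$, and $|\psi''|\le C/\rho$. Put

$$f(y,s)=\big(y,\ \rho\,\Gamma\Psi(y,s),\ \psi(s)\big)\in\mathbb R^D.$$

*The map is a chart.* For good $\Gamma$, (13) shows that $f$ is $C$-Lipschitz and that $\nabla f$ is $C\sqrt{k/m}$-Lipschitz.

For the lower bound in (1), note that $\Psi(y,s)-\Psi(y,s')=2\sin\frac{s-s'}{2\rho}\,\Psi(y,s'')$ for some $s''$. If $|s-s'|\le5\rho$, this gives $|f(y,s)-f(y,s')|\ge c|s-s'|$. If $|s-s'|>5\rho$, the last coordinate gives the same bound. Therefore

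$$|f(y,s)-f(y',s')|\ge\max\big\{|y-y'|,\ c|s-s'|-C|y-y'|\big\},$$

which proves (1) with an absolute constant. Both $f$ and its restriction to $s=0$ are thus charts of the required kind, of dimensions $m$ and $m-1$.

*Indistinguishability.* For the moment, draw $\Gamma$ without conditioning. The observations are $f(\mathbf Y_i,s_i)$. Here the $\mathbf Y_i$ are standard Gaussian, and the $s_i$ are either all standard Gaussian or all zero. Let $\mathcal E$ be the event that $|s_i|\le\rho$ and $|\mathbf Y_i|^2\ge m/2$ for all $i$. We have $\ln n\le k\ln m/10\le\rho^2/10$ and $\ln n=o(m)$, so $\Pr[\mathcal E]=1-o(1)$.

Condition on latent values in $\mathcal E$. The last coordinate of every observation is zero. Up to scaling, the middle blocks form $K$ independent vectors with distribution $\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where

$$\Sigma_{ii}=1,\qquad|\Sigma_{ij}|\le|\cos\theta_{ij}|^k,$$

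and $\theta_{ij}$ is the angle between $\mathbf Y_i$ and $\mathbf Y_j$.

If $\|\Sigma-I\|_{\rm HS}\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is $-\frac12\ln\det\Sigma\le\frac12\|\Sigma-I\|_{\rm HS}^2$. By Pinsker's inequality, replacing $\Sigma$ by $I$ changes the conditional law of the sample by at most $\sqrt K\,\|\Sigma-I\|_{\rm HS}$ in total variation. This bound is trivially true when $\|\Sigma-I\|_{\rm HS}>1/2$.

For $i\ne j$, the moment formula for a uniform direction gives

$$\mathrm E\cos^{2k}\theta_{ij}\le\frac{(2k-1)!!}{(m-1)^k}\le\Big(\frac k{m-1}\Big)^k\le m^{-k/2}.$$

Since $k\ge20$,

$$K\,\mathrm E\big[\|\Sigma-I\|_{\rm HS}^2\,\mathbb 1_{\mathcal E}\big]\le m^{5+k/5-k/2}\le1/m.$$

In both cases, then, the law of the sample is within $o(1)$ in total variation of the law of $(\mathbf Y_i,\rho\,\xi_i/\sqrt K,0)_{i\le n}$, where the $\xi_i$ are independent standard Gaussians. Conditioning $\Gamma$ to be good changes each law by a further $o(1)$. The two average error probabilities of any estimator therefore sum to at least $1-o(1)$. □

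**Corollary 1** *Consider estimators that must return the exact dimension with probability greater than $2/3$, for all $D$.*

1. *For every sufficiently large fixed $L$ and all large $m$, the models of Definition 2 require more than $m^{cL^2}$ observations.*
2. *If (2) is dropped, then for $L\ge L_0$ and all large $m$ they require more than $e^{\sqrt m}$ observations, even when the charts are $C^\infty$.*

*Proof* Apply Theorem 2 with $k=\lfloor L^2/L_0^2\rfloor$ for the first claim, and with $k=\lfloor\sqrt{m/\ln m}\rfloor$ for the second. □

## 6 Conclusion

For the generative models of Sect. 2 with $m$ comparable to $d$, populating the lower tail of the distance distribution takes exponentially many samples. Determining the index of that tail exactly takes only quasi-polynomially many. In this class, the exponential cost is a property of neighborhood methods and is not intrinsic to the estimation problem. The curvature bound is essential, since bounded distortion alone does not allow a quasi-polynomial sample.

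The results have clear limits. The estimator searches an enormous family of charts, and its guarantee is asymptotic in $m$, so it is not a practical replacement for the estimators of Amsaleg et al. (2018). The exponent 13 has not been optimized. For fixed $L$, we do not know whether the true sample complexity is polynomial or superpolynomial. Finally, the model has a single chart, and so its LID is the same at every point. Recovering the full LID profile of a mixture of manifolds of different dimensions from a sample of this size remains open.
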